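# Markov Modeling of Layered Structures Without Hidden Variables: A Construction and Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Markov–Bernoulli random field of Idier and Goussard describes a stratified medium by a symmetric Markov chain of Bernoulli columns. Its interactions are local only when hidden transition variables are included, and its layer boundaries may split and merge. Both features are shown to be avoidable. For every column density, we construct a binary Markov random field with $4\times2$ cliques, Bernoulli columns and both reflection symmetries, whose boundaries wander but never break, split, merge or cross. Two lower bounds show how far this can be taken among first-order column chains with these properties. First, if the transition probability factors over $3\times2$ cells, every boundary is a horizontal line. Second, if it factors over cells of any finite height and also over the layers, an isolated boundary continues horizontally with probability at least $9/25$. The construction attains both bounds.

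**Index Terms—** Markov random fields, hidden variables, Bernoulli processes, exclusion processes, stratified media, lower bounds.

## I. INTRODUCTION

A prior model for a section of a layered medium has to reconcile two descriptions. Vertically, the boundaries between layers are commonly treated as a Bernoulli sequence [1]. Horizontally, they form continuous curves. Idier and Goussard [2] combined the two in the Markov–Bernoulli random field (MBRF), using a line process [3] and the unilateral approach of Pickard [4]. Their model has remained a basis for multichannel deconvolution [5]–[7].

An MBRF carries three hidden transition variables for each location variable. It is proved in [2, Appendix D] that summing them out can produce neighborhoods of unbounded size, and this is offered there as a justification for introducing them. The argument concerns one family of models. It leaves open whether another binary field could meet the same requirements with local interactions, and how small its cliques could be.

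Related constructions are of two kinds. The first kind controls the law of the field along lines. It includes Pickard fields and their extensions [4], [8], and the probabilistic cellular automata with independent lines of Mairesse and Marcovici [9]. These works do not supply binary fields in which the ones form disjoint, symmetrically wandering curves.

The second kind consists of discrete-time exclusion processes, whose trajectories can be read as boundaries. Updating even and odd bonds in turn preserves Bernoulli measures [10], but it requires a parity label, which is again a hidden variable. The solvable parallel updates of [11] and [12] move all particles in one direction. We know of no earlier homogeneous binary field with local interactions that combines Bernoulli columns, both reflection symmetries and unbroken wandering boundaries.

This paper gives such a field in closed form and determines two limits on it. The main difficulty is normalization: a product of local weights must sum to exactly one for every value of the preceding column. We treat it with invariant subspaces, as is classical for functions of Markov chains [13]. Here, reflection symmetry equips the functions of a boundary's slope with an indefinite bilinear form, and normalization forces neighboring layers to interact along an isotropic line of that form. This yields both the model and the threshold $9/25$.

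Section II contains the construction. The requirements are stated in Section II-A and reduced to finite columns in Section II-B. The weights are derived in Sections II-C to II-E, and further properties are given in Section II-F. Section III contains the lower bounds. It also shows that a field which factors over the layers cannot be generated site by site down a column with bounded look-ahead, so that this feature of the MBRF is lost. Section IV lists the questions that remain.

## II. CONSTRUCTION OF A BINARY LAYER FIELD

### A. Requirements on the Model

Let $Q=\{Q_{ij}\}$ be a stationary binary field on $\mathbb Z^2$, where $Q_{ij}=1$ marks a boundary in row $i$ and column $j$. As in [2], the columns are assumed to form a first-order Markov chain. Write $X,Y$ for two consecutive columns. The value of $Z_i=(X_i,Y_i)$ is denoted by one of the symbols

$$o=(0,0),\qquad c=(1,1),\qquad -=(1,0),\qquad +=(0,1).$$

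The last two are called *signs*.

*Definition 1:* Let $h\ge2$. The field $Q$ is a *layer field of height $h$* if it meets the following constraints.

- **C1)** The entries of a column are independent Bernoulli variables with parameter $\lambda\in(0,1)$.
- **C2)** The law of $(X,Y)$ is invariant under reversal of the rows and under exchange of $X$ and $Y$.
- **C3)** Almost surely, an increasing bijection from the ones of $X$ to the ones of $Y$ moves each of them by at most one row.
- **C4)** The sequence $(Z_i)$ is a Markov chain of order $h-1$.

C1) and C2) are constraints 1) and 2) of [2]. C3) is stronger than the lateral continuity required there, since it excludes splitting and merging. C4) says that the field is determined by a measure on one $h\times2$ cell, with no hidden variable.

### B. Reduction to Finite Columns

A column is *finite* if it has finitely many ones. A pair $(x,y)$ of finite columns is identified with a word $z$ in the four symbols, padded with $o$ on both sides. We say that $z$ lies *above* $x$.

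*Definition 2:* A *cell kernel of height $h$* is a function

$$K(x,y)=K(z)=\prod_{i\in\mathbb Z}w(z_{i+1}\cdots z_{i+h}),\qquad w\ge0,\quad w(o^h)=1,\tag{1}$$

with the following properties.

- **K1)** $\sum_yK(x,y)=1$ for every finite $x$.
- **K2)** $K$ is invariant under reversal of $z$ and under exchange of the two signs.
- **K3)** If $K(x,y)>0$, then $x$ and $y$ have equally many ones, and for each $k$ their $k$th ones are at most one row apart.

A Bernoulli column splits almost surely into finite *groups* when it is cut at every run of at least $h+1$ zeros. The field *generated* by $K$ is obtained by moving these groups independently according to $K$.

*Lemma 1:* For every $\lambda\in(0,1)$, a cell kernel of height $h$ generates a layer field of height $h$. This field is a Markov random field (MRF): the conditional law of a finite set of sites, given all others, is proportional to the product of $w$ over the $h\times2$ cells that meet the set. Conversely, every layer field of height $h$ is generated by a unique cell kernel of height $h$, and $w$ can be chosen to have both symmetries of K2).

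*Proof:* See Appendix A.

An isolated boundary has slope $-1$, $0$ or $1$ with probabilities

$$p(\pm1)=a=K(-+),\qquad p(0)=p_0=K(c)=1-2a.$$

Equation (1) implies a *splicing rule*. If two words of positive weight share a subword of length $h-1$, then following the first word up to that subword and the second word afterwards gives a word of positive weight.

### C. Layerwise Kernels

Let $x$ have ones in rows $i_1<\dots<i_n$. Let $g_k=i_{k+1}-i_k$ be the layer thicknesses, and let $y$ have its ones in rows $i_k+s_k$, with $s_k\in\{-1,0,1\}$.

*Definition 3:* A kernel, or the field it generates, is *layerwise* if

$$K(x,y)=\prod_{k=1}^np(s_k)\prod_{k=1}^{n-1}F_{g_k}(s_k,s_{k+1}),\tag{2}$$

where $F_g\ge0$ and $F_g(s,s')=0$ whenever $g+s'-s\le0$. All other pairs $(x,y)$ have weight zero.

Thus each layer couples only its own two boundaries. The slopes $s_k$ play the part of the transition variables of [2]. In general they cannot be read from a bounded window of $(x,y)$, so (2) does not imply (1).

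*Lemma 2:* Let $K$ be a layerwise cell kernel of any height, with $a>0$. Then $F_1(s,s)=F_2(s,s)=0$ for $s=\pm1$, and $p_0>0$.

*Proof:* If $F_1(s,s)>0$, then by (2) and K2) both $-c^n+$ and $+c^n-$ have positive weight for all $n$. For large $n$, splicing gives $-c^n-$, which violates K3). If $F_2(s,s)>0$, splicing $(-+)^n$ and $(+-)^n$ gives $(-+)^n-$, which also violates K3).

Finally, among three boundaries in consecutive rows, the middle one can move only if a neighbor moves with it. This has just been excluded, so K1) requires $p_0>0$. □

When $a,p_0>0$, applying K2) to columns with two ones gives

$$F_g(s,s')=F_g(-s',-s)=F_{g+s'-s}(-s,-s')\qquad(g+s'-s\ge1).$$

Hence, with rows and columns indexed by $-1,0,1$,

$$F_g=\begin{pmatrix}u_g&e_g&f_g\\ e_{g-1}&r_g&e_g\\ f_{g-2}&e_{g-1}&u_g\end{pmatrix},\qquad e_0=f_0=f_{-1}=0.\tag{3}$$

Conversely, (2) and (3) imply K2) and K3).

### D. The Normalization Condition

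For functions $\varphi,\psi$ on $\{-1,0,1\}$, define

$$(M_g\varphi)(s)=\sum_{s'}F_g(s,s')p(s')\varphi(s'),\qquad \langle\varphi,\psi\rangle=\sum_sp(s)\varphi(-s)\psi(s).$$

Put $\ell(\varphi)=\langle\mathbf 1,\varphi\rangle$. The form $\langle\cdot,\cdot\rangle$ is symmetric and indefinite, and (3) makes each $M_g$ self-adjoint for it. Property K1) reads

$$\ell(M_{g_1}\cdots M_{g_n}\mathbf 1)=1\quad\text{for all }n\ge0\text{ and all }g_1,\dots,g_n\ge1.\tag{4}$$

The obvious solution $M_g\mathbf 1=\mathbf 1$ is unavailable, because the last row of $F_1$ vanishes by Lemma 2. We use a two-dimensional invariant space instead. For $\rho>0$, $\rho\ne1$, set

$$p_0=\Big(\frac{1-\rho}{1+\rho}\Big)^2,\quad a=\frac{2\rho}{(1+\rho)^2},\quad\kappa=\frac{2\rho}{1-\rho},\quad v=(-\rho,-\kappa,1).\tag{5}$$

Then

$$\ell(v)=a(1-\rho)-p_0\kappa=0,\qquad \langle v,v\rangle=p_0\kappa^2-2a\rho=0.$$

Consequently, the plane $\Pi$ spanned by $\mathbf 1$ and $v$ equals $\{\varphi:\langle v,\varphi\rangle=0\}$. Write

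$$r_g=1+\kappa^2R_g,\quad e_g=1+\kappa E_g,\quad f_g=1+\Phi_g,\quad u_g=1+U_g,$$

so that $E_0=-(1-\rho)/(2\rho)$ and $\Phi_0=\Phi_{-1}=-1$.

*Lemma 3:* For each $g\ge1$, the identity

$$\langle\varphi,M_g\psi\rangle=\ell(\varphi)\ell(\psi)\qquad(\varphi,\psi\in\Pi)\tag{6}$$

is equivalent to the three equations

$$\begin{aligned}R_g&=-2E_{g-1}-\Phi_{g-2},\\ \Phi_g&=2\rho E_g-\rho^2R_g,\\ U_g&=\rho R_g-E_g+\rho E_{g-1}.\end{aligned}\tag{7}$$

If (6) holds for all $g$, then each $M_g$ maps $\Pi$ into itself and preserves $\ell$ on $\Pi$, and (4) holds.

*Proof:* Both sides of (6) are symmetric, so it suffices to take $\psi=\varphi$. With $\eta_s=p(s)\varphi(s)$, their difference is

$$\kappa^2R_g\eta_0^2+2\kappa\eta_0(E_g\eta_1+E_{g-1}\eta_{-1})+\Phi_g\eta_1^2+\Phi_{g-2}\eta_{-1}^2+2U_g\eta_1\eta_{-1}.$$

The plane $\Pi$ is given by $\kappa\eta_0=\eta_{-1}-\rho\eta_1$. After this substitution, setting the coefficients of $\eta_{-1}^2$, $\eta_1^2$ and $\eta_1\eta_{-1}$ to zero gives (7).

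Taking $\varphi=v$ in (6) shows that $M_g\Pi\subset\Pi$. Taking $\varphi=\mathbf 1$ shows that $\ell(M_g\psi)=\ell(\psi)$ on $\Pi$. Equation (4) follows by induction. □

### E. Choice of the Weights

System (7) leaves one parameter $E_g$ free at each step. Lemma 2 imposes $U_1=U_2=-1$, which fixes $E_1$ and $E_2$. We choose $E_3$ so that $\Phi_3=0$, and we set $E_g=0$ for $g\ge4$. With $b=2+\rho$, the solution is as follows.

| $g$ | $R_g$ | $E_g$ | $\Phi_g$ | $U_g$ |
|---|---|---|---|---|
| $1$ | $1/\rho$ | $(3+\rho)/2$ | $\rho b$ | $-1$ |
| $2$ | $-b$ | $(1-\rho)b/2$ | $\rho b$ | $-1$ |
| $3$ | $-b$ | $-\rho b/2$ | $0$ | $-\rho^2b/2$ |
| $4$ | $0$ | $0$ | $0$ | $-\rho^2b/2$ |
| $\ge5$ | $0$ | $0$ | $0$ | $0$ |

The recursion terminates because the value of $E_3$ that cancels $\Phi_3$ also cancels $R_4$. We record two values that follow from $U_1=-1$ alone:

$$e_1=\frac{(1+\rho)^2}{1-\rho},\qquad r_2=1-\kappa^2(2+\rho)=\frac{1-4\rho}{p_0}.\tag{8}$$

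Call a word *admissible* if every sign in it has exactly one neighbor of the opposite sign. Such a word decomposes uniquely into symbols $o$, symbols $c$, and *swaps* $(-+)$ or $(+-)$. For symbols $\alpha,\beta\ne o$, define $\omega_n(\alpha,\beta)$ by Table I, and put $\omega_n=1$ for $n\ge3$.

**TABLE I.** Weight $\omega_n(\alpha,\beta)$ of the pattern $\alpha\,o^n\beta$

| $\alpha,\beta$ | $n=0$ | $n=1$ | $n=2$ |
|---|---|---|---|
| both $c$ | $1/p_0$ | $(1-4\rho)/p_0$ | $(1-4\rho)/p_0$ |
| $c$ and a sign | $(1+\rho)^2/(1-\rho)$ | $(1+\rho)^2$ | $1-\rho^2b/(1-\rho)$ |
| equal signs | $(1+\rho)^2$ | $(1+\rho)^2$ | $1$ |
| opposite signs | $a$ | $1-\rho^2b/2$ | $1-\rho^2b/2$ |

*Theorem 1:* Let $9/25\le p_0<1$, and let $\rho\in(0,1/4]$ be given by (5). For admissible $z$, put

$$K(z)=p_0^{\,\#\{i:\,z_i=c\}}\prod\omega_n(\alpha,\beta),\tag{9}$$

where the product runs over all occurrences in $z$ of patterns $\alpha o^n\beta$ with $\alpha,\beta\neq o$. Put $K(z)=0$ otherwise. Then $K$ is a layerwise cell kernel of height 4. Hence, for every $\lambda\in(0,1)$, it generates a binary MRF with $4\times2$ cliques that satisfies C1)–C4), and in which an isolated boundary has slope law $(a,p_0,a)$.

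*Proof:* Consider (2) with the above solution of (7). The first three rows of Table I are $r_{n+1}$, $e_{n+1}$ and $f_{n+1}$. For $n\ge1$, the last row is $u_{n+2}$. All entries are nonnegative when $\rho\le1/4$. By (3) and Lemma 3, this kernel satisfies K1)–K3). We show that it equals (9).

Take a word of positive weight in (2). Since $u_1=0$, a moving boundary enters a row that is empty in $x$ and leaves a row that is empty in $y$. It therefore appears as a swap. Since $u_2=0$, adjacent swaps have opposite slopes and meet in equal signs. The word is thus admissible. Conversely, the decomposition of an admissible word displays the matching of its boundaries and their slopes.

Suppose two consecutive boundaries are separated by $o^n$ in this decomposition. By (3), their factor is

- $r_{n+1}$ if neither moves;
- $e_{n+1}$ if exactly one moves;
- $f_{n+1}$ if they move in opposite directions, in which case the facing signs are equal;
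- $u_{n+2}$ if they move in the same direction, in which case the facing signs are opposite and $n\ge1$.

In addition, each $c$ contributes $p_0$ and each swap contributes $a=\omega_0(-,+)$. This proves (9).

Every nontrivial factor of (9), and every admissibility test, involves at most four consecutive symbols. So $K$ has the form (1) with $h=4$, and Lemma 1 applies. □

### F. Further Properties of the Field

*1) Lateral Mixing:* One might suspect that the Bernoulli law is preserved only because some local patterns are frozen forever. The following property excludes this.

*Property 1:* If $9/25<p_0<1$, the column chain of Theorem 1 is mixing.

*Proof:* By C2), its transition operator $T$ is a self-adjoint contraction on $L^2$ of the Bernoulli measure. By the spectral theorem, it suffices to prove that $T^2\varphi=\varphi$ forces $\varphi$ to be constant. For such a function,

$$\mathbb E\,[\varphi(X)-T\varphi(Y)]^2=\|\varphi\|^2-\|T\varphi\|^2=0.$$

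Let $x,x'$ be binary words on the same interval, both beginning and ending with five zeros, that differ by an adjacent transposition. All entries of Table I are positive, so $K(x,x)>0$ and $K(x',x)>0$.

Extend $x$ and $x'$ to columns $X$ and $X'$ by the same Bernoulli variables, and move the exterior groups identically. With positive probability, independently of the exterior, both interiors move to $x$. On this event $Y=Y'$, and hence $\varphi(X)=\varphi(X')$. By independence, this equality holds almost surely.

Thus $\varphi$ is invariant under adjacent transpositions. By the Hewitt–Savage law [14], a function of independent identically distributed variables that is invariant under finite permutations is constant. □

*2) Simulation:* For a group with $n$ boundaries, compute $\varphi_n=\mathbf 1$ and $\varphi_k=M_{g_k}\varphi_{k+1}$. Draw $s_1$ from $p\varphi_1$, and then draw each $s_{k+1}$ from $F_{g_k}(s_k,\cdot)\,p\,\varphi_{k+1}/\varphi_k(s_k)$. This samples $K$ exactly in $O(n)$ operations.

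*3) Amplitudes:* Given $Q$, attach to each boundary an independent stationary Gaussian first-order autoregression with mean zero and a common variance. Distinct reflectors of a column lie on distinct boundaries, so every column is exactly Bernoulli–Gaussian. The interactions remain local, because the predecessor of a reflector is read from the adjacent symbols.

## III. LOWER BOUNDS

### A. Height of the Cells

A $3\times2$ cell contains a site together with its three possible successors, so it might seem large enough. The next theorem shows that it is not. No layerwise structure is assumed.

*Theorem 2:* In every layer field of height 3, all columns are almost surely equal.

*Proof:* See Appendix B.

A field of height 2 also has height 3. By Theorems 1 and 2, the least height of a layer field with a nonhorizontal boundary is therefore exactly 4, for every $\lambda$.

### B. Roughness of the Boundaries

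Theorem 1 requires $p_0\ge9/25$. For comparison, the share of horizontal transitions is $0.6$ and about $0.44$ in the two parameter sets used in [2]. Taller cells cannot relax this restriction for layerwise fields.

*Theorem 3:* Let $0\le p_0<1$ and $\lambda\in(0,1)$. A layerwise layer field of some finite height, with slope law $(a,p_0,a)$, exists if and only if $p_0\ge9/25$.

*Proof:* Sufficiency is Theorem 1. Conversely, let such a field be given. We have $a>0$, and Lemma 2 gives $p_0>0$ and $u_1=u_2=0$. In particular, (3) holds.

Let $H$ be the set of all vectors $M_{g_1}\cdots M_{g_n}\mathbf 1$ with $n\ge0$. Self-adjointness and (4) give

$$\langle\varphi,\psi\rangle=\langle\varphi,M_g\psi\rangle=\ell(\varphi)=1\qquad(\varphi,\psi\in H).\tag{10}$$

Let $V$ be the span of $\{\varphi-\mathbf 1:\varphi\in H\}$. By (10), every $\chi\in V$ satisfies $\ell(\chi)=0$ and $\langle\chi,\chi\rangle=0$.

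There are two values of the parameter in (5), $\rho$ and $1/\rho$, that give the prescribed $p_0$. Eliminating $\chi(0)$ from the two equations for $\chi$ yields

$$\big(\chi(-1)+\rho\chi(1)\big)\big(\rho\chi(-1)+\chi(1)\big)=0.$$

So $V$ lies in the union of two lines, spanned by the vectors $v$ associated with $\rho$ and with $1/\rho$. Moreover $V\ne\{0\}$, because $(M_1\mathbf 1)(1)=0$. After replacing $\rho$ by $1/\rho$ if necessary, $V=\mathbb Rv$.

It follows that $H$ spans $\Pi$, and (10) implies (6) for all $g$. Lemma 3 and $u_1=0$ now give (8). Since $r_2\ge0$, we obtain $\rho\le1/4$, that is, $p_0\ge9/25$. □

*Remark:* The threshold is caused by the absence of hidden variables. For any $\rho\in(0,1)$, system (7) also has the solution with $E_1=1/2$ and $E_g=0$ for $g\ge2$. It gives

$$r_1=1/p_0,\qquad e_1=1/(1-\rho),\qquad u_1=u_2=1+\rho/2,$$

and all other weights of index $g\ge1$ equal one. This kernel satisfies K1)–K3) and factors over groups, so part 1) of Appendix A yields a field satisfying C1)–C3). Its interactions are local once the slopes are recorded as transition variables. Within the layerwise class, such variables thus make every $p_0\in(0,1)$ attainable, and they can be dispensed with exactly when $p_0\ge9/25$.

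*Corollary 1:* Consider a layerwise cell kernel with $p_0<1$, and let $\rho\le1/4$ be given by (5). The probabilities that the first boundary has slope $1$, for the two columns $(10)^n1$ and $(10)^n11$, differ in absolute value by $a(2\rho)^n$.

*Proof:* By the preceding proof and Lemma 3, both $M_g\mathbf 1-\mathbf 1$ and $M_gv$ are multiples of $v$. Evaluation at $s=1$ gives $M_1\mathbf 1=\mathbf 1-v$ and $M_2v=-\kappa p_0e_1v=-2\rho v$. The difference in question is

$$a\,[M_2^n(\mathbf 1-M_1\mathbf 1)](1)=a(-2\rho)^n.\qquad\square$$

The law of $y$ up to a given row therefore depends on arbitrarily remote later entries of $x$. Although $K$ is a normalized product of local factors, it cannot be sampled row by row with bounded look-ahead in $x$. Some form of the backward pass in Section II-F is unavoidable.

## IV. CONCLUSION

Bernoulli columns, reflection symmetry and lateral continuity can be obtained in a binary MRF with no line process, even when boundaries are forbidden to split or merge. Among first-order column chains satisfying C1)–C3), cells of height 4 are necessary and sufficient for the boundaries to move. For layerwise fields of any finite height, the attainable slope laws are exactly those with $p_0\ge9/25$.

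Three questions are not settled here. We do not know whether a layer field that is not layerwise can have $p_0<9/25$. Nor do we know whether such a field can have wandering isolated boundaries and be sampled row by row with bounded look-ahead. Finally, Theorem 2 relies on C3), and height 3 might suffice if splitting and merging are allowed.

## APPENDIX A
## PROOF OF LEMMA 1

Let $N=h+1$, and let $\pi(x)$ be the Bernoulli probability of a binary word $x$. A word on rows $1,\dots,n$ is *padded* if it begins and ends with $o^N$.

*1) Constraints C1)–C3):* Let $K$ be a cell kernel. By K3), a run of $N$ zeros in $x$ forces $o^{h-1}$ in $z$. Hence (1) factors over the groups of a finite column.

Let $X$ be Bernoulli, and obtain $Y$ by moving its groups independently. C3) is then immediate. A padded word $z=(x,y)$ occurs exactly when $X=x$ on its rows, the interior groups move as prescribed, and no exterior boundary enters row $1$ or row $n$. The conditional probability $\gamma>0$ of the last event depends neither on $z$ nor on $n$. Thus

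$$P(z)=\gamma\,\pi(x)K(z).\tag{A.1}$$

Almost surely, any word $u$ in $Z$ extends to the nearest occurrence of $o^N$ lying outside it on each side. So

$$P(u)=\sum_{l,r}P(l\,u\,r),\tag{A.2}$$

where $l$ runs over the words whose only occurrence of $o^N$ is a prefix, and $r$ runs over their reversals. Since $\pi(x)=\pi(y)$ whenever $K(z)>0$, equations (A.1) and (A.2) and property K2) give C2). In particular, $Y$ is Bernoulli, and the stationary column chain exists.

*2) Locality:* Let $u$ have length at least $h-1$, and substitute (1) and (A.1) into (A.2). Then $P(u)$ is the product of a function of the first $h-1$ symbols of $u$, a function of its last $h-1$ symbols, single-row factors, and the weights of its subwords of length $h$. The symbols on the two sides of any $h-1$ consecutive rows are therefore conditionally independent given those rows. This is C4).

Now let $\Delta$ be a finite set of sites in columns $1,\dots,J-1$. By the column Markov property, only columns $0,\dots,J$ affect its conditional law. Call a *band* a set of $N$ consecutive rows on which all these columns vanish. Column $0$ has arbitrarily long runs of zeros, so bands occur almost surely above and below $\Delta$. The nearest ones are determined by sites outside $\Delta$.

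Given these two bands, the array between them is independent of the exterior rows. Its law is proportional to $\pi(q_0)\prod_{j<J}K(q_j,q_{j+1})$, where $q_j$ is its $j$th column. Conditioning on the sites outside $\Delta$ proves the MRF statement.

*3) Converse:* Let a layer field of height $h$ be given. C1) and C3) give

$$(1-\lambda)^{n+2}\le P(o^n)\le(1-\lambda)^n.$$

By C4), it follows that $P(o^h)=(1-\lambda)P(o^{h-1})$.

For a word $u=(x,y)$ of length $h$, let $u'$ and $u''$ be its prefix and suffix of length $h-1$. Put $w(u)=0$ if $P(u)=0$, and otherwise

$$w(u)=\frac{P(u)}{\sqrt{P(u')P(u'')}\;[\pi(x)\pi(y)]^{1/(2h)}}.$$

This function has both symmetries, and $w(o^h)=1$. Define $K$ by (1). For padded words, C4) gives

$$P(z)=\gamma\sqrt{\pi(x)\pi(y)}\,K(z),\qquad\gamma=P(o^{h-1})(1-\lambda)^{1-h}.$$

No boundary can cross a row marked $o$, so C3) implies K3). Hence (A.1) holds.

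If $x$ begins and ends with $N$ zeros, the event $X=x$ forces $o^{h-1}$ next to each extreme row. By C4), summing over the symbols in the two extreme rows multiplies (A.1) by a constant. Since $P(X=x)=\pi(x)$, the sum $\sum_yK(x,y)$ does not depend on $x$. It equals one for the zero column, which proves K1).

By (A.2), the probabilities of padded words, known up to a common factor, determine the law of $Z$. So $K$ generates the given field. Uniqueness follows from (A.1). □

## APPENDIX B
## PROOF OF THEOREM 2

Let $K$ be a cell kernel of height 3, with symmetric $w$. By Lemma 1, it suffices to prove that $K(x,x)=1$ for all finite $x$.

*1) Reduction to Swaps:* For a word of positive weight, define the *current*

$$J_i=\sum_{k\le i}(x_k-y_k).$$

It equals $1$ if a boundary moves from row $i$ to row $i+1$, $-1$ if one moves the opposite way, and $0$ otherwise. By splicing and K3), it depends only on the pair $z_iz_{i+1}$.

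Each symmetry in K2) changes the sign of the current, so $cc$ carries none. Neither does a pair containing $o$. Current $1$ is thus possible only on $-+$, $-c$ and $c+$.

Suppose that a pair formed by $c$ and a sign carries a current. By symmetry, all four such pairs do. The currents on the two sides of a $c$ are equal, so a $c$ adjacent to another $c$ has no sign as a neighbor. Also, every $-$ is followed on one side by $+$ or by $c+$. It therefore occupies one of the first two or last two rows of its run of ones in $x$.

Hence the symbols above a run of at least six ones include $cc$, and so they are all $c$. In particular, $K(c^n)=1$ for $n\ge6$, and $w(ccc)=1$.

Now take any $x$ containing $11$, and replace this pair by $1^6$. Every word of positive weight above the new column has $c^6$ in these rows. Shortening $c^6$ to $cc$ gives a word of the same weight above $x$, and these words have total weight one. So only $cc$ can lie above $11$. This contradicts the occurrence of $-c$.

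Currents are therefore carried only by $-+$ and $+-$. If these pairs carry none, then $y=x$ and the proof is finished. Otherwise, since a sign has a nonzero current on exactly one side, every word of positive weight is admissible.

*2) Duality:* Let $S(x)$ be the total weight of the admissible words above $x$. For large $n$ we have $S(1^{n+1})=w(ccc)S(1^n)$, so $w(ccc)=1$. Thus $S$ is defined for every column that is eventually constant in both directions. Write $\bar0$ and $\bar1$ for constant tails.

The sum $S$ factors across a long run of ones. A single long run gives $S(\bar0\bar1)^2=1$, so $S(\bar0\bar1)=1$. Truncating each tail of ones far away then gives

$$S(x)=1\quad\text{for every eventually constant }x.\tag{B.1}$$

The system (B.1) is invariant under the *duality* that exchanges $0$ with $1$, $o$ with $c$, and the two signs. A prime will denote the dual of a quantity. Put

$$q=w(ooc)w(cco),\qquad\alpha=w(oo+)\,w(o{+}{-}),\qquad m=\alpha\alpha'.$$

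Then $a=\alpha^2$ and $a'=\alpha'^2$. The columns $\bar01\bar0$ and $\bar10\bar1$ give $a,a'\le1/2$, and the column $\bar0\bar1$ gives $q=1-m$. So $m\le1/2$ and $q>0$. With $\zeta=w(coc)/w(ooc)^2$, the first two of these columns give

$$q^2\zeta'=1-2a=p_0,\qquad q^2\zeta=1-2a'=p_0'.$$

If $\alpha=\alpha'=0$, then $q=\zeta=\zeta'=1$, and so $K(x,x)=1$ for all $x$. By duality, it remains to show that $\alpha>0$ is impossible. Assume that $\alpha>0$, and set

$$e=\frac{w(co+)}{w(ooc)w(oo+)},\quad f=\frac{w(+o+)}{w(oo+)^2},\quad u=\frac{w(+o-)}{w(oo+)^2},\quad\beta=\frac{w({+}{+}{-})^2}{a}.$$

The dual ratios are defined when $\alpha'>0$. The weight of an admissible word is then the product of the following factors.

- An adjacent pair contributes $q$ if it consists of $o$ and $c$, $\alpha$ if it consists of $o$ and a sign, $\alpha'$ if it consists of $c$ and a sign, and $a\beta$ if it consists of equal signs.
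- An $o$ contributes $\zeta$, $e$, $f$ or $u$ if its neighbors are, respectively, two symbols $c$, a $c$ and a sign, equal signs, or opposite signs.
- A $c$ contributes the dual factors.

The column $\bar0\,10001\,\bar0$ gives $1+a^2(f-1)=1$. Hence $f=1$.

*3) Columns Joined Across Two Zeros:* Let $C$ be a half-column that has a constant initial tail and ends with a one. Let $t_-,t_0,t_+$ be the total weights of the words above $C\bar0$ in which this last one has slope $-1,0,1$. They sum to one. Let $\tilde C$ be another such half-column, with weights $\tilde t_s$.

Apply (B.1) to $C$, followed by $00$ and the reversal of $\tilde C$. This gives

$$(t_0+t_-)(\tilde t_0+\tilde t_-)+t_+(e\tilde t_0+u\tilde t_-)+\tilde t_+(et_0+ut_-)+\beta t_+\tilde t_+=1.$$

Equivalently, $t_+\Psi(\tilde C)+\tilde t_+\Psi(C)=0$, where

$$\Psi(C)=(e-1)t_0+(u-1)t_-+\tfrac12(\beta-1)t_+.$$

Take $\tilde C=\bar01$, for which $\tilde t_+=a>0$. The choice $C=\tilde C$ gives $\Psi(\tilde C)=0$. It follows that $\Psi(C)=0$ for every $C$.

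If $\alpha'=0$, then $q=\zeta=1$, and $\Psi(\bar1)=0$ gives $e=1$. But then $S(\bar101\bar0)=p_0+a<1$, a contradiction. So $\alpha'>0$, and the duals of all the preceding conclusions hold as well.

Put $\xi=qae$. For $C=\bar1$, $\bar01$ and $\bar101$, the pairs $(t_-,t_+)$ are $(0,m)$, $(a,a)$ and $(m,\xi)$. Moreover,

$$\det\begin{pmatrix}1&0&m\\1&a&a\\1&m&\xi\end{pmatrix}=a(\xi-2m+a').$$

If this determinant is nonzero, all coefficients of $\Psi$ vanish, so $e=1$. Therefore

$$\xi\in\{qa,\ 2m-a'\},\qquad\xi'\in\{qa',\ 2m-a\}.\tag{B.2}$$

*4) Three Further Columns:* Let $\theta=\alpha'/\alpha$, so that $a=m/\theta$ and $a'=m\theta$. Above $\bar101\bar0$ there is one word without a swap and there are three with one swap. Hence

$$p_0p_0'/q+\xi+\xi'+m=1.\tag{B.3}$$

Above $\bar0101\bar0$, an admissible word has no swap, one outward swap, one inward swap, or both outward swaps. Hence

$$p_0^2p_0'/q^2+2p_0\xi/q+2\xi'/\theta+a^2=1.$$

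Eliminating the first term by (B.3), and then taking the dual equation, we obtain

$$p_0(\xi-\xi')/q+2\xi'/\theta-2a+a^2=0,\tag{B.4}$$

$$p_0'(\xi'-\xi)/q+2\theta\xi-2a'+a'^2=0.\tag{B.5}$$

When $\xi'=qa'$, equation (B.5) simplifies to

$$\xi(2\theta-1)=qm\theta(1+m\theta).\tag{B.6}$$

Up to duality, (B.2) leaves three cases. Recall that $0<m\le1/2$.

*Case 1: $\xi=qa$ and $\xi'=qa'$.* Equation (B.6) becomes $(\theta-1)^2+m\theta^3=0$, which is impossible.

*Case 2: $\xi=2m-a'$ and $\xi'=qa'$.* Equation (B.6) becomes

$$[(2-m)\theta-2]\,[(1+m)\theta-1]=0.$$

The left side of (B.4) is

$$p_0m\,[2-(2-m)\theta]/q+2qm-2a+a^2.$$

If $\theta=2/(2-m)$, then $a=m-m^2/2$, and this expression equals $a^2-m^2<0$. If $\theta=1/(1+m)$, then $a=m+m^2$, and it equals

$$-\frac{m^3(4+2m+2m^2+m^3)}{1-m^2}<0.$$

Both values contradict (B.4).

*Case 3: $\xi=2m-a'$ and $\xi'=2m-a$.* Put $\sigma=\theta+1/\theta$. Equation (B.3) gives

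$$\sigma=2+\frac{m}{3-m}.$$

In particular $\theta\ne1$, so $\xi-\xi'=a-a'\ne0$. Subtract $1/\theta$ times (B.5) from $\theta$ times (B.4), and divide by $a-a'$. The result is

$$(\sigma-4m)/q-2+m=0,$$

that is, $\sigma=2+m+m^2$. This contradicts the previous value, which is less than $2+m$.

All cases are excluded, and the theorem follows. □
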